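# Asymptotic efficiency of rank correlation statistics near perfect dependence in the bivariate normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bivariate normal sample with fixed correlation $\rho$, the ranks asymptotically carry all the information about $\rho$, and the normal scores correlation extracts it. We determine what becomes of these two facts when $\rho$ may approach $\pm1$ with the sample size $n$. Put $\varepsilon=\sqrt{1-\rho^2}$.

We show that the fraction of the Fisher information kept by the ranks is $(1+o(1))\Psi(n\varepsilon)$, uniformly in $\rho\in(-1,1)$. The function $\Psi$ rises from 0 to 1 and is given by a variational formula involving a perturbed Poisson process. The rank likelihood is locally asymptotically normal along every sequence with $n^2\varepsilon\to\infty$, and a single estimator is efficient among rank estimators along all such sequences.

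The normal scores correlation fails much earlier than the ranks do. Provided that $n\varepsilon$ stays away from 0, it is fully efficient if and only if $n\varepsilon^2\log n\to\infty$. If instead $n\varepsilon^2\log n\to0$, its limit law is stable of index 1, and its limiting power against alternatives at distance $n^{-1/2}$ on Fisher's scale equals the level of the test.

## 1. Introduction

Kendall's $T$, Spearman's $S$ and the normal scores correlation $N$ are the standard rank substitutes for Pearson's $R$. For a bivariate normal population with a fixed correlation $\rho$, their order of merit is settled. Molzon and Pinelis [10] proved that, as $|\rho|$ goes from 0 to 1, the Pitman asymptotic relative efficiency (ARE) with respect to $R$ decreases from $0.9118\ldots$ to $0.8269\ldots$ for $T$ and to $0.6946\ldots$ for $S$. Klaassen and Wellner [8] proved that $N$ is fully efficient. Hoff, Niu and Wellner [6] showed that the rank likelihood is locally asymptotically normal with no loss of information; see also [11].

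These results let $n\to\infty$ first and vary $\rho$ afterwards. They cannot hold uniformly, because for fixed $n$ and $\rho\to1$ the two rankings coincide with probability tending to 1. Singh and Póczos [12] used this fact to show that rank estimators of the mutual information have unbounded risk, and [7] gives the first-order probability that the rankings differ. The variances of $T$ and $S$ for finite $n$ are studied in [14]. In the positive direction, Zhao [15] recently proved that $N-R=O_P(n^{-1}\log\log n)$ uniformly in $\rho$. This makes $N$ efficient as long as $1-\rho^2\gg n^{-1/2}\log\log n$.

In this paper $\rho$ varies freely with $n$, and two separate transitions appear. Theorem 2.1 gives the exact first-order information in the ranks, uniformly in $\rho$. A positive fraction of the information is lost precisely when $1-\rho^2=O(n^{-2})$. Theorem 2.2 shows that $N$ breaks down already when $1-\rho^2$ is of order $1/(n\log n)$, because of a few transpositions among the extreme ranks. Between the two transitions the ranks lose nothing and $T$ and $S$ keep the efficiencies found in [10], whereas $N$ has no local power at all.

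The ARE formula used in [10] is a limiting ratio of efficacies. We work with Fisher's parameter $\theta=\tanh^{-1}\rho$, for which the efficacy of a statistic $U$ is
$$\operatorname{eff}(U):=\Big(\frac{d}{d\theta}\mathsf E\,U\Big)^2\Big/\operatorname{Var}U .$$
The raw sample, with unknown variances, has information $n$ about $\theta$. By the Cramér–Rao inequality, the largest efficacy of a rank statistic is the Fisher information in the ranks.

The method of [6] is to approximate the score of the raw sample by a rank statistic; compare [9]. This is impossible once information is lost. We instead compare the normal spacings with independent exponential ones, through the kernel of de Wet and Venter [3]. We then show that, given the ranks, distant parts of the sample decouple. The minorization used for this is the device familiar from hidden Markov models [2].

## 2. Efficiency of rank statistics near perfect dependence

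Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. bivariate normal with standard margins and correlation $\rho=\rho_n\in(-1,1)$, and let $\varepsilon:=\sqrt{1-\rho^2}$. Let $\Pi(k)$ be the $Y$-rank of the point whose $X$-rank is $k$. A rank statistic is a function of the permutation $\Pi$, so everything below holds for the Gaussian copula with any continuous margins.

Let $p_\theta$ be the probability function of $\Pi$, and put
$$I_n=I_n(\rho):=\operatorname{Var}\partial_\theta\log p_\theta(\Pi),\qquad \Delta_n:=I_n^{-1/2}\,\partial_\theta\log p_\theta(\Pi).$$
As usual, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\Rightarrow$ denotes convergence in law.

The limit of $I_n$ involves the following local model. Let $e_1,e_2,\dots$ be standard exponential and $Z_1,Z_2,\dots$ standard normal, all independent. Let $J_m(t)$ be the Fisher information about $\log t$ in the pattern, that is, the relative order, of
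$$e_1+\dots+e_{k-1}+tZ_k,\qquad k=1,\dots,m .$$
By Lemma 3.2, $j(t):=\lim_mJ_m(t)/m$ exists and lies in $(0,\frac23]$. For $X\sim N(0,1)$ and $\lambda>0$, put
$$\mathcal C(w):=\operatorname{Var}\Big(w(X)-\int_0^Xxw(x)\,dx\Big),$$
$$\Psi(\lambda):=\sup_w\frac{(\mathsf E\,w(X))^2}{\mathsf E\Big[w(X)^2\Big(\dfrac1{j(\lambda\varphi(X))}-1\Big)\Big]+\mathcal C(w)}. \tag{2.1}$$
The supremum is over nonzero continuous $w$ of compact support. Put also $\Psi(\infty):=1$.

**Theorem 2.1.**

**(I)** *As $n\to\infty$,*
$$\sup_{-1<\rho<1}\Big|\frac{I_n(\rho)}{n\,\Psi(n\varepsilon)}-1\Big|\to0 .$$

**(Ψ)** *The function $\Psi$ is continuous and nondecreasing, and $0<\Psi<1$ on $(0,\infty)$. Moreover, $\Psi(\lambda)\sim\lambda/(2\pi)$ as $\lambda\to0$, and $\Psi(\lambda)\to1$ as $\lambda\to\infty$.*

**(LAN)** *If $n^2\varepsilon\to\infty$ and $(h_n)$ is bounded, then under $\theta_n$ one has $\Delta_n\Rightarrow N(0,1)$ and*
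$$\log\frac{p_{\theta_n+h_n/\sqrt{I_n}}(\Pi)}{p_{\theta_n}(\Pi)}=h_n\Delta_n-\tfrac12h_n^2+o_P(1).$$

Next let $a_k:=\Phi^{-1}(\frac k{n+1})$ and $N:=\sum_ka_ka_{\Pi(k)}\big/\sum_ka_k^2$. Let $G\sim N(0,1)$, and let $L$ be independent of $G$ with
$$\log\mathsf E\,e^{iuL}=\int_0^\infty\big(e^{ius}-1-ius\,\mathsf I\{s\le1\}\big)\,s^{-2}\,ds .$$
This is the totally skewed stable law of index 1, also called the Landau law.

**Theorem 2.2.** *Suppose that $\rho_n\ge0$, $\liminf n\varepsilon>0$, and*
$$\kappa_n:=\big(\pi n\varepsilon^2\log(n^2\varepsilon)\big)^{-1/2}\to\kappa\in[0,\infty].$$
*Then there are constants $c_n$ such that, for every real $h$, under the parameter $\theta_n+h/\sqrt n$,*
$$\frac{\sqrt n\,(N-c_n)}{(1+\kappa_n)\,\varepsilon^2}\ \Rightarrow\ \frac{G+h-\kappa L}{1+\kappa}.$$
*For $\kappa=\infty$ the limit is understood as $-L$.*

Negative $\rho_n$ are covered by changing the sign of $Y$. The proofs are given in Section 3. In the corollaries, "power" refers to the one-sided test of asymptotic level $\alpha\in(0,1)$ of $\theta_n$ against $\theta_n+h/\sqrt n$, where $h>0$. We write $z_\alpha:=\Phi^{-1}(1-\alpha)$.

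**Corollary 2.3.** *If $n\varepsilon\to\lambda\in(0,\infty]$, the most powerful rank test has limiting power $\Phi(h\sqrt{\Psi(\lambda)}-z_\alpha)$. Also, there is a rank estimator $\hat\theta_n$ such that*
$$\sqrt{I_n}\,(\hat\theta_n-\theta_n)=\Delta_n+o_P(1)$$
*along every sequence with $n^2\varepsilon\to\infty$.*

**Corollary 2.4.** *If $\varepsilon\to0$ and $n\varepsilon\to\lambda\in[0,\infty]$, then*
$$\frac{\operatorname{eff}(T)}{I_n}\to\frac{3\sqrt3\,\lambda}{2\pi(\lambda+3\sqrt3)\,\Psi(\lambda)} .$$
*The limit equals 1 at $\lambda=0$ and $3\sqrt3/(2\pi)$ at $\lambda=\infty$.*

**Corollary 2.5.** *Suppose that $\rho_n\to1$ and $n\varepsilon\to\infty$.*

**(T)** *The power of $T$ tends to $\Phi(h\sqrt{e_T}-z_\alpha)$, where $e_T=\frac{3\sqrt3}{2\pi}=0.8269\ldots$.*

**(S)** *The power of $S$ tends to $\Phi(h\sqrt{e_S}-z_\alpha)$, where $e_S=\frac{20}{3(11\sqrt5-15)}=0.6946\ldots$.*

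**(N)** *The power of $N$ tends to the optimal value $\Phi(h-z_\alpha)$ if and only if $n\varepsilon^2\log n\to\infty$. It tends to $\alpha$ if $n\varepsilon^2\log n\to0$.*

*Remark 2.6.* We have no closed form for $j$, although Lemma 3.2 gives a rate for its approximation by $J_m/m$. We have also not decided whether the limit in Corollary 2.4 is monotone in $\lambda$, which would be the analogue of the result of [10].

## 3. Proofs

We first collect some notation and known results. Theorem 2.1 is proved in Sections 3.2 and 3.3, and Theorem 2.2 in Section 3.4.

### 3.1. Scores, spacings and cited results

Assume without loss of generality that $\rho\ge0$, and write $Y=\rho X+\varepsilon Z$. When the sample is ordered by $X$, the spacings $g_k:=X_{(k+1)}-X_{(k)}$ are independent of the accompanying i.i.d. variables $Z_k$. For $\rho>0$ put $\sigma:=\varepsilon/\rho$. Then $\Pi$ is the pattern of the numbers $X_{(k)}+\sigma Z_k$, and $d\log\sigma/d\theta=-1/\rho$.

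Let $v_k\in\mathbb R^n$ be the indicator vector of $\{k+1,\dots,n\}$ minus its average. Since $\sum_kg_kv_k$ is the centered ordered sample, the spacings have a density proportional to
$$\exp\Big(-\tfrac12\Big|\sum_kg_kv_k\Big|^2\Big),\qquad g_k>0. \tag{3.1}$$
Put $\iota:=\varphi\circ\Phi^{-1}$, $\nu_k:=n\iota(k/n)$ and $\bar k:=\min(k,n-k)$. The function $\iota$ is concave and symmetric about $\frac12$, and $\iota(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$.

The score and likelihood ratios of $\Pi$ are conditional expectations of those of any regular model in which $\Pi$ is a statistic with law $p_\theta$. Varying the scale of $Z$ gives
$$\rho^2I_n=\operatorname{Var}\mathsf E\Big[\sum_k(Z_k^2-1)\,\Big|\,\Pi\Big]. \tag{3.2}$$
Alternatively, multiplying the variances of $X+Y$ and $X-Y$ by $e^{s}$ and $e^{-s}$ moves $\theta$ to $\theta+s$. The score of this model is $\sqrt n\,G_n$, where
$$G_n:=\frac1{\sqrt n\,\varepsilon^2}\sum_iq(X_i,Y_i),\qquad q(x,y):=xy-\frac\rho2(x^2+y^2).$$
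The law of $G_n$ does not depend on $\rho$, and $\operatorname{Var}G_n=1$. The likelihood ratio at $s=h/\sqrt n$ is $\exp(hG_n-h^2/2)+o_P(1)$. In particular, $I_n=n\operatorname{Var}\mathsf E[G_n\mid\Pi]\le n$.

We shall use the following observation from [6].

(∗) Suppose that a likelihood ratio equals $\exp(hG_n'-h^2/2)+o_P(1)$, where $G_n'\Rightarrow N(0,1)$ is a rank statistic. Then it is uniformly integrable, so its conditional expectation given $\Pi$ has the same expansion.

When $\varepsilon$ is not too small, $N$ supplies such a statistic. Let $\delta^X$ and $\delta^Y$ be the vectors of errors made by replacing the $X_i$ and $Y_i$ by their normal scores. Their squared norms are $O_P(\log\log n)$ by [3]. The replacement changes $\sum_iq(X_i,Y_i)$ by
$$\sum_i(Y_i-\rho X_i)\delta_i^X+\sum_i(X_i-\rho Y_i)\delta_i^Y+\sum_iq(\delta^X_i,\delta^Y_i).$$
Given the $X_i$, the first sum is $N(0,\varepsilon^2|\delta^X|^2)$, and the second is similar. Hence
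$$\frac{(N-\rho)\sum_ka_k^2}{\sqrt n\,\varepsilon^2}=G_n+o_P(1)\qquad\text{if }\varepsilon\ge n^{-1/5}. \tag{3.3}$$

**Theorem A** (Efron and Stein [4]). *Let $F$ be a symmetric function of $n$ i.i.d. variables, and let $F'$ be any function of the first $n-1$ of them. Then $\operatorname{Var}F\le n\,\mathsf E(F-F')^2$.*

**Theorem B** (Poisson approximation [1]). *Let $\chi_i$ be indicators with means $p_i$, each independent of the family of those outside a set $\mathcal N_i\ni i$. Put $\mu=\sum p_i$ and*
$$\beta=\sum_i\sum_{l\in\mathcal N_i}\big(p_ip_l+\mathsf I\{l\ne i\}\,\mathsf E\chi_i\chi_l\big).$$
*In total variation, $(\chi_i)$ is within $O(\beta)$ of independent Poisson variables with means $p_i$, and $\sum\chi_i$ is within $O(\beta/\mu)$ of a Poisson variable with mean $\mu$.*

**Theorem C** (Hoeffding [5]). *Let $U$ be a $U$-statistic with a symmetric kernel $f$ of degree $m$. Let $\zeta_c$ be the variance of the conditional mean of $f$ given $c$ arguments. Then*
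$$\operatorname{Var}U=\binom nm^{-1}\sum_{c=1}^m\binom mc\binom{n-m}{m-c}\zeta_c\le\frac mn\operatorname{Var}f .$$

With the moments of $T$ given in [10], Theorem C yields
$$\operatorname{eff}(T)=\frac{n(n-1)}{(n-2)\operatorname{ARE}_{R,T}(\rho)+2\omega(\pi-\omega)/\varepsilon^2},\qquad\omega:=\cos^{-1}\rho. \tag{3.4}$$
Here $\operatorname{ARE}_{R,T}(\rho)=\big(\pi^2-36(\sin^{-1}\frac\rho2)^2\big)/(9\varepsilon^2)$ increases to $2\pi/(3\sqrt3)$ as $\rho\to1$.

### 3.2. Independent spacings

Fix $t_*<\infty$ and let $t_1,\dots,t_{n-1}\in(0,t_*]$. In the next two lemmas, $\Pi$ is the pattern of
$$y_k:=\sum_{l<k}\frac{e_l}{t_l}+Z_k,\qquad k=1,\dots,n. \tag{3.5}$$

Put $\ell:=\lceil\log^2n\rceil$ and $r:=6\ell^3$. Split $\{1,\dots,n\}$ into intervals of length greater than $2r$, called blocks. The first $r$ and the last $r$ indices of a block are its margins.

For a block $b$, let $\Pi_b$ be its pattern, and let $\xi_b$ be the family of its pairs $(e_k,Z_k)$ outside the margins. Let $A_b$ be the sum of $Z_k^2-1$ over the block, and $B_b$ the sum of $1-e_k$ over its internal spacings. Multiplying all the $Z_k$ by a constant has the same effect on $\Pi_b$ as multiplying all the $t_k$ by it. Therefore
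$$D_b:=\mathsf E[A_b\mid\Pi_b]=\mathsf E[B_b\mid\Pi_b]. \tag{3.6}$$

**Lemma 3.1.** *The expected total variation distance between $\mathcal L((\xi_b)_b\mid\Pi)$ and $\bigotimes_b\mathcal L(\xi_b\mid\Pi_b)$ is $O(n^{-p})$ for every $p$, uniformly over the blocks and over $t_k\in(0,t_*]$.*

*Proof.* Call $k$ a pivot if $y_l<y_k<y_{l'}$ whenever $l<k<l'$.

*Pivots are frequent.* The variable
$$\sup_{i\ge1}\Big(1+|Z_{k+i}|-\frac{e_{k+1}+\dots+e_{k+i-1}}{t_*}\Big)$$
is a.s. finite and independent of $e_k$. So $e_k/t_*$ exceeds it with positive probability. The same holds, independently, to the left of $k$. Adding the condition $|Z_k|\le1$, we see that $k$ is a pivot with probability at least some $c=c(t_*)>0$.

Outside an event of probability $O(n^{-p})$, all $|Z_k|\le\log n$, and any $\ell$ consecutive terms $e_l/t_l$ add up to more than $2\log n$. Then an index that is a pivot relative to its $\ell$ neighbours on each side is a pivot. These local events are independent for disjoint windows. A margin contains $\ell+1$ groups of $\ell$ disjoint windows. Hence, with probability $1-O(n^{-p})$, every margin contains at least $\ell+1$ pivots. Fix such a value of $\Pi$.

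*The values at the pivots are forgotten.* The event that $\Pi$ takes this value is an intersection of events, one for each segment between consecutive pivots and one for each end. Adjacent events share only the variable $Z_k$ at their common pivot. So, given $\Pi$, the $Z_k$ at the pivots form a Markov chain, and the segments are independent given this chain.

Let $k$ be a pivot with $Z_k=z$. In the segment to its left, $z$ enters only through a constraint $e_{k-1}/t_{k-1}+z>V$, where $V$ depends on the other variables. Integrating out $e_{k-1}$ gives the factor $\exp(-t_{k-1}(V-z)_+)$. Thus the logarithm of the probability of that segment's event has slope in $[0,t_*]$ as a function of $z$. For the segment to the right, the slope lies in $[-t_*,0]$.

Consequently, given $\Pi$ and the values at all other pivots, $Z_k$ has density at least
$$\varphi(z)e^{-t_*|z|}\big/\mathsf E\,e^{t_*|Z_1|}.$$
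Let $c_0>0$ be the integral of this function.

Let $k'$ and $k''$ be the first and last pivots of $\Pi$ in a block $b$. They are also pivots of $\Pi_b$. Consider the law of $\xi_b$ given $Z_{k'}$, $Z_{k''}$ and the pattern on $[k',k'']$. With $Z_{k''}$ fixed, each forward transition of the chain has the above minorant. By coupling, a change of $Z_{k'}$ therefore moves this law by at most $(1-c_0)^\ell$ in total variation. The same holds for $Z_{k''}$.

Both $\mathcal L(\xi_b\mid\Pi,(\xi_{b'})_{b'\ne b})$ and $\mathcal L(\xi_b\mid\Pi_b)$ are mixtures of these laws. They differ by at most $2(1-c_0)^\ell$, and summing over $b$ finishes the proof. ∎

**Lemma 3.2.** *Uniformly in $t\in(0,t_*]$, one has $J_m(t)/m=j(t)+O(m^{-1/2}\log^3m)$. The function $j$ is continuous, $0<j\le\frac23$, and $j(0+)=0$.*

*Proof.* The pattern of $m+m'$ points determines the independent patterns of the first $m$ and the last $m'$. So $J_m$ is superadditive, and $j=\sup_mJ_m/m\ge J_2/2>0$. By (3.6), $D_b=\mathsf E[(A_b+2B_b)/3\mid\Pi_b]$, which gives $J_m\le2m/3$.

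Apply Lemma 3.1 with all $t_k=t$, $n=m^2$ and blocks of length $m$. The margins contribute $O(\sqrt{rm})$ in $L^2$ to $\sum(Z_k^2-1)$. So $\mathsf E[\sum_bA_b\mid\Pi]-\sum_bD_b$ is $O(\sqrt{rm})$ in $L^2$, and
$$\Big|\sqrt{J_{m^2}/m^2}-\sqrt{J_m/m}\Big|=O\big(\sqrt{r/m}\big).$$
Summing along $m,m^2,m^4,\dots$ gives the stated rate. Each $J_m$ is continuous and tends to 0 as $t\to0$, so the same is true of $j$. ∎

Let $\mathsf P$ be the true law of $(g_k,Z_k)$. Let $\mathsf Q$ be the law under which the variables $e_k:=\nu_kg_k$ are i.i.d. standard exponential and independent of the $Z_k$. Put
$$\Lambda_n:=\frac{d\mathsf P}{d\mathsf Q},\qquad B_n(w):=n^{-1/2}\sum_kw(k/n)(1-e_k).$$

**Lemma 3.3.** *For each $\eta>0$ there are $w_1,\dots,w_p\in C_c^\infty(0,1)$ and a bounded continuous $F\ge0$ such that*
$$\limsup_n\mathsf E_{\mathsf Q}\big|\Lambda_n-F(B_n(w_1),\dots,B_n(w_p))\big|\le\eta .$$

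*Proof.* Let $\bar a_k:=n\int_{(k-1)/n}^{k/n}\Phi^{-1}$. Then $\langle\bar a,v_k\rangle=\nu_k$. By (3.1), $\Lambda_n$ is proportional to $e^{-|x|^2/2}$, where
$$x:=\sum_kg_kv_k-\bar a=\sum_k(e_k-1)u_k+x_0,$$
$$u_k:=\frac{v_k}{\nu_k},\qquad x_0:=\sum_k\Big(\frac1{\nu_k}-\bar a_{k+1}+\bar a_k\Big)v_k .$$

One has $\bar a_{k+1}-\bar a_k=\mathsf E\big[1/(n\iota(\frac{k+\tau}n))\big]$, with $\tau$ triangular on $[-1,1]$. By concavity, $\iota(\frac{k+\tau}n)/\iota(\frac kn)$ is within $|\tau|/\bar k$ of 1. So the $k$th coefficient of $x_0$ is at most $1/(\bar k\nu_k)$ in absolute value. Since $|v_k|^2\le\bar k$,
$$|x_0|\le C\sum_k\bar k^{-3/2}\big(\log(n/\bar k)\big)^{-1/2}\to0 .$$

The Gram matrix $M$ of the $u_k$ has entries $n^{-1}\Gamma(k/n,l/n)$, where
$$\Gamma(u,v):=\frac{\min(u,v)-uv}{\iota(u)\iota(v)}.$$
This kernel is square integrable, because $\int_0^{1/2}(v\log^2v)^{-1}dv<\infty$. Its step-function discretizations are dominated by a multiple of $\Gamma$ and so converge to it in $L^2$.

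Approximate $\Gamma$ in $L^2$ by a finite sum of products of functions in $C_c^\infty(0,1)$. The variance of a quadratic form in the $e_k-1$ is at most a constant times its squared Hilbert–Schmidt norm. Hence $|x|^2-\operatorname{tr}M$ is bounded in $L^2(\mathsf Q)$, and for large $n$ it is as close as we wish to a fixed quadratic polynomial in finitely many $B_n(w_i)$.

It now suffices to show that $\Lambda_n':=\exp(-\frac12(|x|^2-\operatorname{tr}M))$ is bounded in $L^2(\mathsf Q)$. Indeed, $\Lambda_n'$ then has the stated approximation property. So $\mathsf E_{\mathsf Q}\Lambda_n'$ converges, and the limit is at least 1 by Jensen's inequality.

Let $\gamma$ be a standard normal vector, and let $\chi_k$ be i.i.d. $\chi^2_1$ variables. We have
$$e^{-|x|^2}=\mathsf E\,e^{i\sqrt2\langle\gamma,x\rangle},\qquad|\mathsf E\,e^{ise_1}|=(1+s^2)^{-1/2}=\mathsf E\,e^{-s^2\chi_1/2}.$$
Integrating first over the $e_k$ and then over $\gamma$ gives
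$$\mathsf E_{\mathsf Q}e^{-|x|^2}\le\mathsf E\,e^{-f},\qquad f:=\tfrac12\log\det\Big(\mathrm{Id}+2\sum_k\chi_ku_ku_k^{\mathsf T}\Big).$$
Since $\frac12\log(1+2s)\ge s-s^2$, one has $\mathsf Ef\ge\operatorname{tr}M-3\|M\|_{HS}^2$.

Also $0\le\partial f/\partial\chi_k\le M_{kk}$. So the $k$th martingale difference of $f$ is at least $-M_{kk}$ and has conditional variance at most $2M_{kk}^2$. Therefore $\mathsf E\,e^{-(f-\mathsf Ef)}\le\exp(C\sum_kM_{kk}^2)$. As $\|M\|_{HS}$ is bounded, the claim follows. ∎

### 3.3. The information in the ranks

By passing to subsequences, we may assume that $n\varepsilon\to\lambda\in[0,\infty]$ and $h_n\to h$.

*Proof of Theorem 2.1, the case $0<\lambda<\infty$.* We prove (LAN) and $I_n/n\to\Psi(\lambda)$.

**Step 1: the limit under $\mathsf Q$.** Under $\mathsf Q$, $\Pi$ is the pattern of (3.5) with $t_k=\sigma\nu_k$, and these numbers are bounded. Take blocks with lengths between $m$ and $2m$, where $m=\lfloor\sqrt n\rfloor$. Let $s_b$ be the first index of $b$ divided by $n$. Put $j_\lambda:=j(\lambda\iota(\cdot))$.

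Suppose that $s_b$ lies in a compact subset of $(0,1)$. Then the $t_k$ in the block agree up to factors $1+O(m/n)$. So the law of its spacings and noises is within $O(m^{3/2}/n)=o(1)$, in total variation, of one with constant $t_k$. Now
$$\operatorname{Var}D_b=\sup_f\mathsf E\big(2A_bf(\Pi_b)-f(\Pi_b)^2\big).$$
Since $\mathsf EA_b^4=O(m^2)$, restricting to $|f|\le C\sqrt m$ changes this by $O(m/C^2)$. By Lemma 3.2 it follows that $\operatorname{Var}D_b/|b|-j_\lambda(s_b)\to0$, uniformly over such blocks. For every block, $\operatorname{Var}D_b\le2|b|$.

For $w\in C[0,1]$ put
$$A_n:=n^{-1/2}\sum_bA_b,\qquad D_n(w):=n^{-1/2}\sum_bw(s_b)D_b .$$
Note that $B_n(w)=n^{-1/2}\sum_bw(s_b)B_b+o(1)$ in $L^2$. By Lyapunov's theorem and (3.6), the finite-dimensional laws of $(A_n,B_n,D_n)$ converge to those of a centered Gaussian family $(A,B,D)$. Here $\operatorname{Var}A=2$, $B$ is a white noise independent of $A$, and
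$$\mathsf E\,D(v)D(w)=\mathsf E\,D(v)B(w)=\int_0^1vwj_\lambda,\qquad\mathsf E\,D(v)A=\int_0^1vj_\lambda. \tag{3.7}$$
In particular, $A-D(1)$ and all the $B(w)-D(w)$ are independent of the $\sigma$-field $\mathcal D$ generated by $D$.

The margins contribute $o(1)$ in $L^2$ to $A_n$ and $B_n(w)$. By Lemma 3.1, the conditional laws of these sums given $\Pi$ may therefore be computed as if the blocks were independent, each conditioned on its own $\Pi_b$.

The conditional covariances are then sums of $O(n/m)$ independent terms, each of size $O(m/n)$ in $L^2$. So they concentrate at their means. The conditional Lyapunov sum of fourth moments has expectation $O(m/n)$. Thus the conditional law of $A_n-D_n(1)$ and finitely many $B_n(w_i)-D_n(w_i)$ converges in probability to the corresponding Gaussian law. Hence
$$\mathsf E_{\mathsf Q}\big[F(A_n,B_n(w_1),\dots,B_n(w_p))\mid\Pi\big]\Rightarrow\mathsf E\big[F(A,B(w_1),\dots,B(w_p))\mid\mathcal D\big], \tag{3.8}$$
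jointly for finitely many bounded continuous $F$.

**Step 2: change of measure.** As $\eta\to0$, the variables $F(B(w_1),\dots,B(w_p))$ supplied by Lemma 3.3 are Cauchy in $L^1$. Their limit $\Lambda$ is a probability density that depends only on $B$. Let $\tilde{\mathsf P}$ be the Gaussian law above multiplied by $\Lambda$.

By Lemma 3.3, $B_n$ under $\mathsf P$ converges to $B$ under $\tilde{\mathsf P}$. Also
$$\mathsf E_{\mathsf P}[f(A_n)\mid\Pi]=\frac{\mathsf E_{\mathsf Q}[f(A_n)\Lambda_n\mid\Pi]}{\mathsf E_{\mathsf Q}[\Lambda_n\mid\Pi]},$$
and the denominator is the density of the $\mathsf P$-law of $\Pi$ with respect to its $\mathsf Q$-law. So (3.8) gives, under $\mathsf P$,
$$\mathsf E_{\mathsf P}[f(A_n)\mid\Pi]\Rightarrow\tilde{\mathsf E}[f(A)\mid\mathcal D], \tag{3.9}$$
jointly for bounded continuous $f$. By truncation, (3.9) extends to continuous $f$ for which $f(A_n)$ is uniformly integrable.

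**Step 3: identification of the limit.** Let $F_n$ be the empirical distribution function of the $X_i$. For $w\in C_c^\infty(0,1)$,
$$B_n(w)=-\sqrt n\int\big[(w\iota)(F_n(x))-(w\iota)(\Phi(x))\big]\,dx+o(1).$$
With $\tilde w:=w\circ\Phi$ one has $(w\iota)'(\Phi(x))=\tilde w'(x)-x\tilde w(x)$. Taylor's formula and the central limit theorem show that, under $\tilde{\mathsf P}$, $B$ is centered Gaussian with $\operatorname{Var}B(w)=\mathcal C(\tilde w)$. By approximation this holds for all $w\in C_c(0,1)$.

By (3.7), $A$ and the variables $D(v)-B(vj_\lambda)$ are jointly independent of $B$. Multiplication by $\Lambda$ preserves this independence and their joint law. So $(A,D)$ is centered Gaussian under $\tilde{\mathsf P}$. For $v\in C_c(0,1)$ and $w:=vj_\lambda$,
$$\tilde{\mathsf E}\,AD(v)=\int_0^1w,\qquad\tilde{\mathsf E}\,D(v)^2=\int_0^1w^2\Big(\frac1{j_\lambda}-1\Big)+\mathcal C(\tilde w).$$
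These $D(v)$ generate $\mathcal D$ up to null sets. Thus $\hat A:=\tilde{\mathsf E}[A\mid\mathcal D]$ is the projection of $A$ on their closed span, and its law is $N(0,\Psi(\lambda))$.

The fourth moments of $A_n$ are bounded, so (3.2) and (3.9) give $I_n/n\to\Psi(\lambda)$.

Changing $\log\sigma$ by $(s+o(1))/\sqrt n$ has likelihood ratio $e^{sA_n-s^2}+o(1)$ in $L^1$. By (3.9), its conditional expectation converges, jointly with $\mathsf E_{\mathsf P}[A_n\mid\Pi]$, to $\exp(s\hat A-s^2\Psi(\lambda)/2)$. This is (LAN). ∎

*Proof of Theorem 2.1, the case $\lambda=0$.* We prove (LAN) and $I_n\sim n^2\varepsilon/(2\pi)$.

Call $k<n$ a cut if $\Pi$ maps $\{1,\dots,k\}$ to itself. The cuts split the indices into components. Let $d$ be the number of $k<n$ that are not cuts, and for those $k$ put $\gamma_k:=g_k/\sigma$ and $f_k:=0$.

The pattern of each component is determined by the $Z_l$ and these $\gamma_l$. At a cut $k$, the only requirement is that the left component lie below the right one. This takes the form $g_k>\sigma\gamma_k$, where $\gamma_k\ge0$ is a function of the same variables. Put $f_k:=g_k-\sigma\gamma_k$ at the cuts.

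The range of $(\Pi,Z,\gamma,f)$ does not depend on $\sigma$. By (3.1), its log-density is
$$d\log\sigma-\tfrac12\Big|\sum_k(f_k+\sigma\gamma_k)v_k\Big|^2 \tag{3.10}$$
plus a term free of $\sigma$. The norm increases with $\sigma$, which justifies differentiation under the integral. Let $\dot l$ be the score for $\log\sigma$ in this enlarged model, and put $E:=\sigma^2|\sum_k\gamma_kv_k|^2$. Differentiating twice in $\sigma$ gives $\operatorname{Var}\dot l=\mathsf E\,d+\mathsf E\,E$.

Each spacing that is not a cut lies between two inverted points. So it is covered by the intervals $X_{(l)}\pm\sigma|Z_l|$. At a cut, $\gamma_k$ is at most the sum of the largest $|Z_l|$ in the two adjacent components. Hence $\sum_k\gamma_k\le4\sum_l|Z_l|$. As $|v_k|^2\le n/4$, we get $\mathsf E\,E\le4n^3\sigma^2$.

Each component is connected by inversions, so $d$ is at most the number $\mathrm{Inv}$ of inversions. The latter has mean $\mu:=\binom n2\omega/\pi\sim n^2\varepsilon/(2\pi)$. Therefore
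$$\rho^2\operatorname{eff}(T)\le\rho^2I_n\le\operatorname{Var}\dot l\le\mathsf E\,d+4n^3\sigma^2\le\mu+4n^3\sigma^2 .$$
By (3.4), both ends are $(1+o(1))\mu$. This proves the formula for $I_n$.

Now let $\mu\to\infty$. One has $\operatorname{Var}\mathrm{Inv}\sim\mu$ by Theorem C. Theorem B applies with $\beta=O(n^3\varepsilon^2)=o(\mu)$ and gives $G_n':=(\mu-\mathrm{Inv})/\sqrt\mu\Rightarrow N(0,1)$.

Near equality in the last display shows that both $\Delta_n$ and $-\dot l/\sqrt\mu$ equal $G_n'+o(1)$ in $L^2$. It also shows that $(d+E)/\mu\to1$ in probability. Replacing $\sigma$ by $\sigma(1+s)$ changes (3.10) by
$$s\dot l-\tfrac12s^2(d+E)+O(|s|^3d).$$
Take $s=-(h+o(1))/\sqrt\mu$ and apply (∗). ∎

*Proof of Theorem 2.1, the case $\lambda=\infty$.* It suffices to prove that $I_n/n\to1$. Then $G_n-\Delta_n\to0$ in $L^2$, and (∗) gives (LAN). If $\varepsilon$ stays away from 0, the claim follows from (3.3) and the uniform integrability of $G_n^2$. So let $\varepsilon\to0$.

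Put $s_{il}:=\mathsf I\{Y_l<Y_i\}-\mathsf I\{X_l<X_i\}$. For a polynomial $p(u)=\sum_cp_cu^c$, let $U$ be the rank $U$-statistic obtained by symmetrizing
$$s_{12}s_{13}\sum_cp_c\prod_{l=4}^{c+3}\mathsf I\{X_l<X_1\}.$$
Write $V:=\Phi(Y)-\Phi(X)$. Up to a constant, the linear part of $U$ is $n^{-1}\sum_i\psi(X_i,Y_i)$, where
$$\begin{aligned}\psi(x,y)={}&(\Phi(y)-\Phi(x))^2p(\Phi(x))+2\,\mathsf E\big[(\mathsf I\{Y>y\}-\mathsf I\{X>x\})Vp(\Phi(X))\big]\\&+\mathsf E\big[V^2p'(\Phi(X))\mathsf I\{X>x\}\big].\end{aligned}$$

Put $y=\rho x+\varepsilon z$ and $w:=\varphi^2\,p\circ\Phi$. Note that $Y>y$ means $X>x+\sigma(z-Z)$. After division by $\varepsilon^2$, the three terms converge in $L^2$, by dominated convergence, to $w(x)z^2$, $2w(x)$ and $\int_x^\infty\varphi^3\,p'\circ\Phi$. Up to a constant, their sum is
$$w(x)(z^2-1)+2\Big(w(x)-\int_0^xtw(t)\,dt\Big).$$
This has variance $2\mathsf Ew(X)^2+4\mathcal C(w)$. Its covariance with $(X^2-Z^2)/2$, the limit of $q/\varepsilon^2$, is $-2\mathsf Ew(X)$.

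Given a point with noise $Z_i$, an independent point is discordant with it with probability at most $C\varepsilon(1+|Z_i|)$. So a conditional mean of the kernel has second moment $O(\varepsilon^4)$, $O(\varepsilon^3)$ or $O(\varepsilon^2)$, according as at most one, two or all of the arguments $1,2,3$ are given. By Theorem C, the nonlinear part of $U$ has variance
$$O(\varepsilon^3/n^2+\varepsilon^2/n^3)=o(\varepsilon^4/n).$$
Since $\frac d{d\theta}\mathsf EU=\operatorname{Cov}(U,\sqrt nG_n)$, we obtain
$$\frac{\operatorname{eff}(U)}n\to\frac{(\mathsf Ew(X))^2}{\frac12\mathsf Ew(X)^2+\mathcal C(w)}. \tag{3.11}$$

By the Weierstrass theorem, $\liminf I_n/n$ is at least the right side for every continuous $w$ of compact support. As $w\uparrow1$, the right side tends to 1. ∎

*Proof of Theorem 2.1, (Ψ) and (I).* The three cases above hold along arbitrary sequences. A diagonal argument therefore shows that $\Psi$ is continuous and has the stated behaviour at 0 and $\infty$. It is positive by (2.1). Assertion (I) follows.

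For $m<n$, use the rank score of $m$ observations as a kernel in Theorem C. This gives $I_n/n\ge I_m/m$ at every $\rho$, so $\Psi$ is nondecreasing.

Finally, normalize $w$ in (2.1) by $\mathsf Ew(X)=1$. The variable in the definition of $\mathcal C(w)$ has covariance $-1$ with $X^2$, so $\mathcal C(w)\ge\frac12$. The denominator in (2.1) is thus at least
$$1+\mathsf E\Big[\tfrac12(w(X)-1)^2+w(X)^2\Big(\frac1{j(\lambda\varphi(X))}-\frac32\Big)\Big]\ge1+\tfrac14\,\mathsf P\big(j(\lambda\varphi(X))\le\tfrac12\big).$$
The last probability is positive by Lemma 3.2. Hence $\Psi(\lambda)<1$. ∎

### 3.4. The normal scores statistic

Put $H:=\sum_k(a_{\Pi(k)}-a_k)^2$, so that $N=1-H/(2\sum a_k^2)$. In the next two lemmas we assume that $c/n\le\varepsilon\le n^{-1/5}$. The symbol $O^*$ denotes a bound up to a fixed power of $\log n$.

Let $K:=\lceil\varepsilon^{-3/4}\rceil$. Let $b_k$ be $a_k$ truncated to the interval $[a_K,a_{n+1-K}]$, and let $H^K$ be $H$ with $b$ in place of $a$. Put $W:=Y-X$ and $k(x):=n\Phi(-|x|)$.

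Call a sample *regular* if $|X_i|\le\log n$ and $|W_i|\le\varepsilon\log n$ for all $i$, and if for every product $B$ of three intervals
$$\#\{i:(X_i,Y_i,W_i)\in B\}=n\mathsf P(B)+O^*\big(1+\sqrt{n\mathsf P(B)}\big). \tag{3.12}$$
Apply Bernstein's inequality on the grid of marginal quantiles of step $1/n$. It shows that a sample of size $n$ or $n-1$ is regular with probability $1-O(n^{-100})$.

**Lemma 3.4.** $\operatorname{Var}\big(H^K+2\sum_iq(X_i,Y_i)\big)=O^*(\varepsilon^{9/4}+n\varepsilon^6)$.

*Proof.* Fix a regular sample of $n-1$ points, with ranks $(r_i,s_i)$. Add a point $(x,y)$ with $|x|\le\log n$ and $|y-x|\le\varepsilon\log n$. Put $\delta(x):=1/\max(k(x),K)$. We claim that
$$H^K=C_0+(y-x)^2-\varepsilon^2x^2+O^*\big(\delta(x)^2+\varepsilon^{3/2}\delta(x)^{1/2}+\varepsilon^3\big), \tag{3.13}$$
where $C_0=O^*(n)$ depends only on the first $n-1$ points.

The claim implies the lemma. Indeed, $-2q(x,y)=(y-x)^2-\varepsilon^2x^2+O^*(\varepsilon^3)$, and $k(X)$ is uniform on $(0,n/2)$. Theorem A then bounds the variance by $O^*(K^{-3}+\varepsilon^3+n\varepsilon^6)$. Irregular samples contribute negligibly, since $H^K=O^*(n)$.

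To prove (3.13), put
$$d_i:=b_{s_i}-b_{r_i},\qquad h_i:=(b_{s_i+1}-b_{r_i+1})^2-d_i^2 .$$
Call $t$ *inner* if $m(t):=\varepsilon k(t)\ge1$, and *outer* otherwise. For inner $t$ put $\eta(t):=m(t)^{-1/2}+\varepsilon$. For $|t|\le\log n$, the quantities $n\varphi(t)$ and $k(t)$ agree up to a logarithmic factor. Both change by factors $1+O^*(\varepsilon)$ over distances $O^*(\varepsilon)$.

*Estimates for one point.* Let $X_i=t$. The difference $s_i-r_i$ is the difference of the counts in the two quadrants discordant with point $i$. Each count has mean $O^*(1+m(t))$, so
$$s_i-r_i=n\big(\Phi(Y_i)-\Phi(X_i)\big)+O^*\big(1+\sqrt{m(t)}\big).$$

Regarded as a smooth function of the rank, $a$ satisfies $a'=1/((n+1)\varphi(a))$ and $a''=a\,a'^2$. If $t$ is inner, the truncation plays no role. Moreover, by (3.12), $a=t+O^*(k(t)^{-1/2}+\varepsilon)$ at all ranks within distance 1 of the interval between $r_i$ and $s_i$. The mean value theorem gives
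$$d_i=W_i+O^*(\varepsilon\eta(t)),\qquad h_i=\frac{2tW_i^2}{n\varphi(t)}+O^*\Big(\frac{\varepsilon^2\eta(t)}{k(t)}\Big). \tag{3.14}$$

If $t$ is outer, then $s_i-r_i=O^*(1)$. So $d_i=O^*(\delta(t))$ and $h_i=O^*(\delta(t)^3)$. The only exceptions to the last bound are $O^*(1)$ points next to the two truncation ranks, for which $h_i=O^*(K^{-2})$.

*The effect of the new point.* Suppose first that $x$ is inner. The difference $H^K-\sum_id_i^2$ has three parts.

(i) The term of the new point is $(y-x)^2+O^*(\varepsilon^2\eta(x))$, as in (3.14).

(ii) There are $O^*(m(x))$ points discordant with the new one, and each has one rank raised by 1. Its term changes by
$$\frac{2W_i\big(\mathsf I\{Y_i>y\}-\mathsf I\{X_i>x\}\big)+O^*(\varepsilon\eta(x))}{n\varphi(x)}.$$
Integrate (3.12) over the level sets of $W$ in the two quadrants. Up to $O^*(\varepsilon^2\eta(x))$, the total change is
$$\frac{2\,\mathsf E\,W(\mathsf I\{Y>y\}-\mathsf I\{X>x\})}{\varphi(x)}=2(1-\rho)\frac{\varphi(y)+\varphi(x)}{\varphi(x)}=2\varepsilon^2+O^*(\varepsilon^3).$$

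(iii) The points with $X_i>x$ and $Y_i>y$ contribute their $h_i$. Dropping the condition $Y_i>y$ costs $O^*(\varepsilon^3)$. Subtract $\sum_{X_i>0}h_i$, which does not depend on $(x,y)$. For $x>0$ this leaves $-\sum_{0<X_i\le x}h_i$, and the case $x<0$ is symmetric.

The errors in (3.14), summed over dyadic ranges of $k(X_i)$, add up to $O^*(\varepsilon^2\eta(x))$. For the main terms, integrate (3.12) over the level sets of $W^2$ and of the increasing function $t/\varphi(t)$. This gives
$$\sum_{0<X_i\le x}\frac{2X_iW_i^2}{n\varphi(X_i)}=\int_0^x2t\,\mathsf E[W^2\mid X=t]\,dt+O^*\big(\varepsilon^2k(x)^{-1/2}\big)=\varepsilon^2x^2+O^*(\varepsilon^2\eta(x)).$$

Since $\varepsilon^2\eta=\varepsilon^{3/2}\delta^{1/2}+\varepsilon^3$, this proves (3.13) for inner $x$, with
$$C_0=\sum_id_i^2+\sum_{X_i>0}h_i+2\varepsilon^2 .$$

Now let $x$ be outer, so that $\delta(x)\ge\varepsilon$. Parts (i) and (ii), and the terms added by dropping $Y_i>y$, consist of $O^*(1)$ terms of size $O^*(\delta(x)^2)$. Among the points between 0 and $x$, the inner ones contribute $O^*(\varepsilon^2)$. The outer ones contribute $O^*(\delta(x)^2)$, by dyadic summation. So (3.13) holds again. ∎

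**Lemma 3.5.** *Let $x_n:=\sqrt{\log(n^2\varepsilon)}$ and $\tau_n:=2\varepsilon/(\sqrt\pi\,x_n)$. There are constants $c_n'$ such that*
$$\big(G_n,\ (H-H^K-c_n')/\tau_n\big)\Rightarrow(G,L).$$

*Proof.* In a regular sample, $\Pi(k)-k=O^*(1+\varepsilon\bar k)$. Hence
$$H-H^K=H'+O^*(K^{-2}),\qquad H':=\sum_{\bar k\le K}(a_{\Pi(k)}-a_k)^2 .$$

*Reduction to transpositions.* Represent the uniform spacings as $e_k/(e_0+\dots+e_n)$, with i.i.d. standard exponential $e_k$. Put $k_0:=\varepsilon^{-1/4}$. With probability tending to 1,
$$g_k=\frac{e_k}{\nu_k}\big(1+O^*(\bar k^{-1/2})\big)\qquad\text{for all }\bar k\ge k_0, \tag{3.15}$$
and $g_k\ge e_k/O^*(k_0)$ for $\bar k\le2k_0$.

Call a spacing short if it is at most $2\varepsilon\log n$. In a regular sample, all spacings between two inverted points are short. Since $\varepsilon k_0^2=\varepsilon^{1/2}$, with probability tending to 1 no spacing with $\bar k\le2k_0$ is short.

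Call $k$ crowded if two consecutive spacings among $g_{k-2},\dots,g_{k+1}$ are short. On the event (3.15) this has probability $O^*(\varepsilon^2\bar k^2)$. The $k$th term of $H'$ is $O^*(\bar k^{-2})$, so the crowded indices contribute $O^*(\varepsilon^2K)$ in mean.

A point that is not crowded is inverted with at most one other point, which is a neighbour. Its displacement is then $\pm1$. Points $k$ and $k+1$ are inverted exactly when $g_k<\sigma(Z_k-Z_{k+1})$. Put
$$\chi_k:=\mathsf I\{e_k<\sigma\nu_k(Z_k-Z_{k+1})\}.$$
Uniformly in $\bar k\le K$,
$$\mathsf E\chi_k\sim\sigma\nu_k\,\mathsf E(Z_1-Z_2)_+\sim\varepsilon\nu_k/\sqrt\pi .$$
On the event (3.15), the indicator of the inversion differs from $\chi_k$ with probability $O^*(\varepsilon\nu_k\bar k^{-1/2})$. Also $a_{k+1}-a_k=\nu_k^{-1}(1+O(1/\bar k))$. Collecting the errors, we get in probability
$$H'=\sum_{k_0\le\bar k\le K}2\nu_k^{-2}\chi_k+O^*(\varepsilon^{9/8}). \tag{3.16}$$

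*The limit of the sum.* Throughout the range of summation, $\nu_k$ is of order $\bar kx_n$. When $\bar k$ is within logarithmic factors of $\varepsilon^{-1/2}$, one has $\nu_k\sim\bar kx_n$. So, for fixed $s>0$, the condition $2\nu_k^{-2}>s\tau_n$ means $\bar k\le k_s$, where $k_s^2\sim2/(s\tau_nx_n^2)$. Counting both tails,
$$\sum_{k_0\le\bar k\le k_s}\mathsf E\chi_k\sim\frac{\varepsilon x_nk_s^2}{\sqrt\pi}\to\frac1s .$$

The $\chi_k$ are 1-dependent, and $\mathsf E\chi_k\chi_{k+1}=O(\varepsilon^2\nu_k^2)$. By Theorem B, the points $2\nu_k^{-2}/\tau_n$ with $\chi_k=1$ converge on $(s,\infty]$ to a Poisson process of intensity $u^{-2}du$. The sum of the remaining terms, divided by $\tau_n$, has variance at most
$$C\tau_n^{-2}\sum_{k_s<\bar k\le K}\varepsilon\nu_k^{-3}=O(s).$$
Letting $s\to0$, we see that the sum in (3.16), suitably centered and divided by $\tau_n$, converges to $L$.

*Independence.* With probability tending to 1, $H'$ equals a function of the sample points in the set $\{k(X)\le2K\}$. The probability of this set tends to 0. Replace each point in it by an independent draw from the complement. The new sample is independent of the removed points, and $G_n$ changes by a variable whose variance tends to 0. Hence the two limits are independent. ∎

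*Proof of Theorem 2.2.* Let first $h=0$. Along indices with $\varepsilon\ge n^{-1/5}$ one has $\kappa_n\to0$, and the result is (3.3).

Along the other indices, note that $\tau_n=2\sqrt n\,\varepsilon^2\kappa_n$. Lemmas 3.4 and 3.5 give
$$H=\text{const}-2\sqrt n\,\varepsilon^2\big(G_n-\kappa_nL_n+o_P(1+\kappa_n)\big),\qquad(G_n,L_n)\Rightarrow(G,L).$$
Since $\sum a_k^2\sim n$, the result follows.

For general $h$, the likelihood ratio is $\exp(hG_n-h^2/2)+o_P(1)$. By contiguity and Le Cam's third lemma [13, Theorem 6.6], the same expansions hold with $(G_n,L_n)\Rightarrow(G+h,L)$. ∎

### 3.5. Proofs of the corollaries

*Proof of Corollary 2.3.* The power follows from Theorem 2.1 and the Neyman–Pearson lemma.

For the estimator we use Le Cam's discretized one-step construction [13, Section 5.7]. By Theorem 2.1 and (3.4), both $I_n$ and $\operatorname{eff}(T)$ are of order $\min(n,n^2\varepsilon)$. Moreover, $I_n$ changes by a factor $1+o(1)$ when $\theta$ changes by $o(1)$.

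The derivative of $\mathsf ET$ in $\theta$ is $2/(\pi\cosh\theta)$, whose logarithm is Lipschitz. So Chebyshev's inequality gives
$$\tanh^{-1}\sin(\pi T/2)=\theta_n+O_P(I_n^{-1/2}).$$
Let $\tilde\theta$ be the nearest point at which $\int_0^{\theta}\sqrt{I_n}$ is an integer, and put
$$\hat\theta_n:=\tilde\theta+\Delta_n(\tilde\theta)\big/\sqrt{I_n(\tanh\tilde\theta)} .$$

Let $\theta_n'=\theta_n+h_n/\sqrt{I_n}$ be deterministic, with $h_n$ bounded. Expand the likelihood ratio of $\theta_n'+1/\sqrt{I_n}$ to $\theta_n'$ by (LAN), once at $\theta_n$ and once at $\theta_n'$. Comparing the two expansions gives $\Delta_n(\theta_n')=\Delta_n(\theta_n)-h_n+o_P(1)$.

With probability arbitrarily close to 1, $\tilde\theta$ takes one of boundedly many such values. So it may be substituted for $\theta_n'$, which proves the claim. ∎

*Proof of Corollary 2.4.* Combine (3.4) with Theorem 2.1, noting that $\omega(\pi-\omega)/\varepsilon^2\sim\pi/\varepsilon$. ∎

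*Proof of Corollary 2.5.* By Theorem C, $T$ is asymptotically equivalent to its linear part. The summands of that part have variance of order $\varepsilon^2$ and are bounded by $C\varepsilon(1+|Z_i|)$. So the standardized $T$ and $G_n$ are jointly asymptotically normal. By (3.4), their squared correlation $\operatorname{eff}(T)/n$ tends to $e_T$. Le Cam's third lemma gives (T).

The statistic $S$ is a decreasing affine function of
$$\sum_k(\Pi(k)-k)^2=n(n-1)(n-2)U+2\,\mathrm{Inv},$$
where $U$ is the statistic in (3.11) with $p=1$. The second term has negligible variance, because $n\varepsilon\to\infty$. For $w=\varphi^2$, the right side of (3.11) equals $e_S$. The same argument then gives (S).

Finally, $\log(n^2\varepsilon)$ is of order $\log n$, so $\kappa_n^{-2}$ is of order $n\varepsilon^2\log n$. Apply Theorem 2.2 along subsequences. The limiting power is $\Phi(h-z_\alpha)$ if $\kappa=0$, and it is $\alpha$ if $\kappa=\infty$. If $0<\kappa<\infty$, the limiting test rejects for large values of $G-\kappa L$. By the uniqueness part of the Neyman–Pearson lemma, its power is strictly less than $\Phi(h-z_\alpha)$. This proves (N). ∎

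## References

[1] Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17** 9–25.

[2] Bickel, P. J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26** 1614–1635.

[3] de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* **6** 135–149.

[4] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[5] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[6] Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

[7] Jeong, M., Dytso, A. and Cardone, M. (2021). Retrieving data permutations from noisy observations: high and low noise asymptotics. arXiv:2105.03015.

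[8] Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* **3** 55–77.

[9] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

[10] Molzon, R. and Pinelis, I. (2009). Monotonicity properties of the asymptotic relative efficiency between common correlation statistics in the bivariate normal model. arXiv:0907.5448.

[11] Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.* **42** 1911–1940.

[12] Singh, S. and Póczos, B. (2017). Nonparanormal information estimation. arXiv:1702.07803.

[13] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[14] Xu, W., Hou, Y., Hung, Y. S. and Zou, Y. (2010). Comparison of Spearman's rho and Kendall's tau in normal and contaminated normal models. arXiv:1011.2009.

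[15] Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
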